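\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}_{\boldsymbol{\theta}}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Scal}{Scal}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ad}{ad}

\title{Generalized Hypergeometric Kernels and Their Native Spaces\\ on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized hypergeometric kernels of Emery, Porcu and Bevilacqua combine adjustable smoothness, compact support and hole effects in Euclidean spaces. This paper extends their validity theorem to arbitrary Riemannian manifolds, with the geodesic distance and a sufficiently short range. We identify two spectral invariants of the manifold, one governing hole effects and the other governing the positive zeros of the spectral density. A kernel that is valid in Euclidean space stays valid if the relevant invariants are positive, and only if they are nonnegative. On analytic manifolds without trapped geodesics, nonnegativity is necessary and sufficient. Under the sufficient conditions, the native space is a Sobolev space. In particular, at short range the whole class transfers to all spheres and projective spaces of dimension at least two, although transfer fails for general kernels on even-dimensional spheres. In hyperbolic space we find the exact size of the balls on which the circular and spherical models remain valid. We also correct and complete the Euclidean native space theorem.
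\end{abstract}

\section{Introduction}

Interpolation, kriging and Gaussian regression need a positive definite kernel, and their analysis needs its native space. \citet{EPB} gathered many classical radial kernels into one class, denoted $\mathcal H$. Their main theorem gives conditions for a member of this class to be positive definite in $\R^d$, and a companion theorem relates its native space to a Sobolev space. They leave non-Euclidean domains as a challenge. Here we treat the same functions on a Riemannian manifold, with $\R^d$ as one special case.

\subsection{Features of Interest}

\textbf{Geodesic distance.} A compactly supported function of the geodesic distance yields sparse matrices and can be evaluated without an embedding or an eigenfunction expansion. However, it need not be positive definite.

\medskip\noindent\textbf{Hole effects.} The class $\mathcal H$ adds an integer parameter $k$ to the Gauss hypergeometric class of \citet{EA}. For $k\ge1$ the kernel takes negative values, and its spectral density vanishes to order $2k$ at the origin.

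\medskip\noindent\textbf{Spectral zeros.} The circular, spherical, cubic and penta models belong to $\mathcal H$. Their spectral densities have infinitely many zeros.

\medskip
When the spectral density vanishes somewhere, an arbitrarily small perturbation can destroy positive definiteness. Curvature is such a perturbation, and its effect at each zero has to be computed.

\subsection{Challenges and Contribution}

A radial function that is positive definite in $\R^d$ and supported in $[0,\pi]$ is positive definite on the sphere $\mathbb S^d$ when $d$ is odd \citep{Gneiting,NieMa,Lu,FengGe}. For even $d$ this is false, however short the range \citep{Ge,HuangZhang}, although it holds for particular functions such as truncated powers \citep{Lu}. One cannot reach even $d$ through dimension $d+1$ for the kernels of interest here, since they are not positive definite in $\R^{d+1}$ (Section~\ref{sec:class}). On other manifolds, positivity at short scales has been studied for exponential kernels \citep{GGL} and, on positive definite matrices, for Mat\'ern kernels \citep{Li}. Both have spectral densities without zeros. In $\R^d$, \citet{BCFE} refine the validity conditions for $k=0$, and \citet{HWZ} note that spectral zeros prevent the native space of a Wu function from being a Sobolev space on the whole of $\R^d$.

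We give sufficient conditions and necessary conditions for a member of $\mathcal H$ to be positive definite at short range on an arbitrary manifold. The two sets of conditions differ only in the strictness of two inequalities. We also determine the native space. The contribution lies in the cases with hole effects or spectral zeros. The remaining case is a plain perturbation argument, which is included for completeness.

Several tools are borrowed. Hadamard's parametrix is applied to band-limited functions of the Laplacian as in \citet{GG}. The principle that lower order terms decide positivity at the double zeros of a symbol goes back to \citet{Melin}. We also use IMS localization \citep{CFKS} and a Riccati argument in the manner of \citet{Hopf}.

\subsection{How to Read this Paper}

Table~\ref{tab} lists the practical conclusions. Section~\ref{sec:back} contains the background. The main theorems are stated in Section~\ref{sec:main} and applied to specific geometries in Section~\ref{sec:special}. Section~\ref{sec:concl} says what remains open. Appendix~\ref{app:est} develops the operator estimates, and Appendix~\ref{app:proofs} proves the theorems and propositions.

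\section{Background}\label{sec:back}

\subsection{Notation}
\begin{itemize}
\item $M$ is a smooth Riemannian manifold of dimension $d$ without boundary. It need not be complete, so open subsets of manifolds are allowed. It is \emph{closed} if it is compact.
\item $\rho$ is the geodesic distance, $\Delta\le0$ the Laplace--Beltrami operator and $\Scal$ the scalar curvature.
\item $SM$ is the unit tangent bundle, $g_t$ the geodesic flow and $X$ its generator. $\Ric(z)$ is the Ricci curvature in the direction $z\in SM$.
\item $\Theta(v)$ is the Jacobian of $\exp_x$ at $v\in T_xM$, so that $\Theta(tz)=1-\frac{t^2}{6}\Ric(z)+O(t^3)$.
\item $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and norm of $L_2(M)$, and $\jb{u}=(1+u^2)^{1/2}$.
\item For an even function $G$, we put $\check G(|x|)=(2\pi)^{-d}\int_{\R^d}e^{\ii x\cdot\xi}G(|\xi|)\dd\xi$ and $\DD G(u)=-G'(u)/(2u)$.
\item $\Phi_d$ is the class of continuous functions $C$ such that $C(|x-y|)$ is positive definite in $\R^d$.
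\end{itemize}

\subsection{The Class $\mathcal H$ in Euclidean Spaces}\label{sec:class}

Let $\boldsymbol\theta=(a,\alpha,\beta,\gamma,d,k)^\top$, with range $a>0$ and integer $k\ge0$. Throughout, we assume
\begin{equation}\label{S}
s:=\alpha-k>\tfrac d2,\qquad \beta>\alpha,\qquad\gamma>\alpha,\qquad 2(\beta+\gamma)\ge6\alpha+1 .
\end{equation}
Define
\[
E(u)={}_1F_2\Big(\alpha;\beta,\gamma;-\frac{u^2}4\Big),\qquad F(u)=u^{2k}E(u),\qquad \ZZ=\{u>0:E(u)=0\},
\]
and
\[
\HH(h)=(2\pi)^d\,\widehat\varpi\,\check F(h/a),\qquad h\ge0,
\]
where $\widehat\varpi>0$ is the normalizing constant of \citet[Theorem 2]{EPB}. This constant does not depend on $a$, and its value plays no role. The function $\HH$ is continuous and vanishes for $h\ge a$, by Lemma~\ref{L1} below and the Paley--Wiener theorem. By Bochner's theorem, $\HH\in\Phi_d$ if and only if $E\ge0$.

Theorems 1 and 2 of \citet{EPB} express $\HH$ through two ${}_3F_2$ functions and show that it belongs to $\Phi_d$ under the conditions
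\begin{center}
\begin{tabular}{ll}
(A.1) $\alpha>\frac d2+k$, & (A.2) $2(\beta-\alpha)(\gamma-\alpha)\ge\alpha$,\\[2pt]
(A.3) $2(\beta+\gamma)\ge6\alpha+1$, & (A.4) $\alpha-\frac d2-k\notin\mathbb N$.
\end{tabular}
\end{center}
We recall two facts valid for $\alpha,\beta,\gamma>0$ \citep[Theorems 4.1 and 4.2]{CCY}. First, $E\ge0$ implies the last three inequalities in \eqref{S}, so these exclude no valid kernel. Second, (A.2) and (A.3) imply $E>0$, except when $\{\beta,\gamma\}=\{\alpha+\frac12,2\alpha\}$, in which case
\begin{equation}\label{bessel}
E(u)=\Gamma(\alpha+\tfrac12)^2\,(u/4)^{1-2\alpha}J_{\alpha-1/2}(u/2)^2 .
\end{equation}
With $k=0$, \eqref{bessel} gives Euclid's hat and its upgraded versions, including the circular, spherical, cubic and penta models.

The spectral density in $\R^d$ of a nonzero compactly supported member of $\Phi_{d+1}$ is a marginal of a nonnegative analytic radial function, and so it is strictly positive. Hence $\HH\notin\Phi_{d+1}$ if $k\ge1$ or $\ZZ\neq\emptyset$.

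\subsection{Kernels and Sobolev Spaces on Manifolds}\label{sec:red}

Fix all the parameters except $a$. We call $\HH$ \emph{permissible at short range} on $M$ if, for each compact $\Sigma\subset M$, there is $a_0>0$ such that $\HH(\rho(x,y))$ is positive definite on $\Sigma$ for all $a<a_0$. When $M$ is closed, one can take $\Sigma=M$.

Every compact subset of $M$ has a neighborhood that is isometric to an open subset of a closed manifold $\widetilde M$: double a larger smooth compact domain and extend the metric. For small $a$, the kernel on the compact subset is the same in $M$ and in $\widetilde M$. We write $H^s(\Sigma)$ for the space of restrictions to $\Sigma$ of functions in $H^s(\widetilde M)$, with the quotient norm. Up to equivalence of norms, it does not depend on $\widetilde M$.

\section{The Class $\mathcal H$ on Riemannian Manifolds}\label{sec:main}

\subsection{Two Spectral Invariants}

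The first invariant comes from the differential operator
\[
P_kf(x)=(-\Delta_v)^k\big[\Theta(v)f(\exp_xv)\big]\Big|_{v=0},
\]
where $\Delta_v$ is the Euclidean Laplacian of $T_xM$. This operator has the principal part of $(-\Delta)^k$ and is symmetric (Lemma~\ref{L5}). For instance, $P_0=1$ and $P_1=-\Delta+\frac13\Scal$. Put
\[
p_k(M)=\inf\big\{(P_kf,f): f\in C_c^\infty(M),\ \|f\|=1\big\}.
\]
The second invariant is
\[
q(M)=\inf\int_0^L\Big(\eta'(t)^2+\tfrac16\Ric(g_tz)\,\eta(t)^2\Big)\dd t .
\]
This infimum runs over all geodesic segments $(g_tz)_{0\le t\le L}$ of $M$, minimizing or not, and all real $\eta\in C_c^\infty(0,L)$ with $\int\eta^2=1$. Neither invariant decreases when $M$ is replaced by an open subset.

\subsection{Permissibility and Native Spaces}

We call $M$ \emph{nontrapping} if the geodesic segments contained in any given compact set have bounded length.

\begin{theorem}[Permissibility]\label{T1}
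Assume \eqref{S}, and consider the conditions
\begin{itemize}
\item[\rm(C.1)] $E\ge0$, which holds in particular under {\rm(A.2)};
\item[\rm(C.2)] $p_k(M)>0$;
\item[\rm(C.3)] $\ZZ=\emptyset$ or $q(M)>0$.
\end{itemize}
Let {\rm(C.2$'$)} and {\rm(C.3$'$)} be the same conditions with $\ge$ in place of $>$.
\begin{enumerate}
\item[\rm(i)] If {\rm(C.1)}, {\rm(C.2)} and {\rm(C.3)} hold, then $\HH$ is permissible at short range on $M$.
\item[\rm(ii)] If $\HH$ is permissible at short range on $M$, then {\rm(C.1)}, {\rm(C.2$'$)} and {\rm(C.3$'$)} hold.
\item[\rm(iii)] If $M$ has a real analytic metric and is nontrapping, then {\rm(C.1)}, {\rm(C.2$'$)} and {\rm(C.3$'$)} are necessary and sufficient.
\end{enumerate}
\end{theorem}

Up to the borderline cases, a kernel in $\Phi_d$ thus interacts with the geometry only through $k$ and through the presence of a spectral zero. The number and position of the zeros do not matter.

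\begin{theorem}[Native space]\label{T2}
Assume \eqref{S} and the sufficient conditions of Theorem~\ref{T1}{\rm(i)} or {\rm(iii)}, and let $\Sigma\subset M$ be compact. For all small $a$, the kernel $\HH(\rho)$ is strictly positive definite on $\Sigma$, and its native space is $H^{\alpha-k}(\Sigma)$, with equivalent norms. If $M$ is closed and $\Sigma=M$, then the native norm of $f$ is comparable, with constants independent of $a$, to
\[
a^{-d/2}\big\|W_a(a\sqrt{-\Delta})^{-1/2}f\big\|,\qquad
W_a(u)=(a^2+u^2)^k\big(E(u)+a^2\jb{u}^{-2\alpha}\big).
\]
\end{theorem}

Comparing $W_a$ with $F$ shows what the geometry does. It lifts the zero at the origin to height $a^{2k}$, and every other zero to relative height $a^2$.

\begin{table}[ht]
\centering\small
\caption{Permissibility at short range of a kernel $\HH\in\Phi_d$, for $d\ge2$. Here $\mathbb H^d$ is the hyperbolic space of curvature $-1$.}\label{tab}
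\medskip
\begin{tabular}{llll}
\toprule
Manifold & Kernel & Permissible & Reference\\
\midrule
$\R^d$ & any & yes, at every range & Proposition~\ref{P1}\\
Sphere, projective space & any & yes & Proposition~\ref{P2}\\
Closed, $\Ric>0$ & $k\le1$ & yes & Proposition~\ref{P3}\\
Closed, $\int\Scal<0$ & $k=1$ or $\ZZ\ne\emptyset$ & no & Proposition~\ref{P3}\\
Open ball of radius $R$ in $\mathbb H^d$ & $k=0$, $\ZZ\ne\emptyset$ & iff $2R\le\pi\sqrt{6/(d-1)}$ & Proposition~\ref{P4}\\
Open ball of radius $R$ in $\mathbb H^3$ & $k=1$, $\ZZ=\emptyset$ & iff $R\le\pi$ & Proposition~\ref{P4}\\
\bottomrule
\end{tabular}
\end{table}

\section{Special Cases through the Choice of Geometry}\label{sec:special}

\begin{proposition}[Euclidean space]\label{P1}
Assume {\rm(C.1)}. For every $a>0$, $\HH$ is strictly positive definite in $\R^d$, and its native space on any compact set $\Sigma$ is $H^{\alpha-k}(\Sigma)$. Its native space on the whole of $\R^d$ is $H^{\alpha-k}(\R^d)$ if and only if $k=0$ and $\ZZ=\emptyset$.
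\end{proposition}

The first assertion contains the validity statement of \citet[Theorem 1]{EPB}. Their Theorem~3 asserts that the native space is $H^{\alpha-k}(\R^d)$ whenever (A.1) to (A.4) hold and (A.3) is strict. This cannot be true for $k\ge1$, because $F(0)=0$. Proposition~\ref{P1} shows that the conclusion is true on compact sets, and that there it needs neither (A.4) nor strictness in (A.3).

\begin{proposition}[Symmetric spaces]\label{P2}
Let $M$ be closed and locally symmetric, with nonnegative sectional curvature and $\Ric>0$. Then $q(M)>0$ and $p_k(M)>0$ for every $k$. Hence $\HH$ is permissible at short range on $M$ if and only if $\HH\in\Phi_d$, and its native space is then $H^{\alpha-k}(M)$ for small $a$.
\end{proposition}

This covers the spheres, projective spaces and Grassmannians of dimension $d\ge2$, and compact semisimple Lie groups with a bi-invariant metric. On all of them, (A.1) to (A.3) suffice with no change of dimension. The circular model and the hole effect Generalized Wendland kernels on $\mathbb S^2$ are examples.

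\begin{proposition}[Closed manifolds]\label{P3}
Let $M$ be closed, with mean scalar curvature $\overline{\Scal}$. Then
\[
\tfrac16\min\Ric\le q(M)\le\tfrac1{6d}\overline{\Scal},\qquad
\tfrac13\min\Scal\le p_1(M)\le\tfrac13\overline{\Scal}.
\]
\end{proposition}

By the Gauss--Bonnet theorem, the circular model therefore fails for arbitrarily small ranges on every closed surface of negative Euler characteristic, whatever the metric. So does every kernel with $k=1$.

\begin{proposition}[Hyperbolic domains]\label{P4}
Assume {\rm(C.1)} and $d\ge2$. Let $M\subset\mathbb H^d$ be open and convex, with diameter $L\le\infty$, and let $\lambda_1$ be the bottom of its Dirichlet spectrum.
\begin{enumerate}
\item[\rm1.] If $k=0$ and $\ZZ\neq\emptyset$, then $\HH$ is permissible at short range on $M$ if and only if $L\le\pi\sqrt{6/(d-1)}$.
\item[\rm2.] If $k=1$ and $\ZZ=\emptyset$, then it is so if and only if $\lambda_1\ge d(d-1)/3$. For a ball of radius $R$ in $\mathbb H^3$, this means $R\le\pi$.
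\end{enumerate}
\end{proposition}

\section{Concluding Remarks}\label{sec:concl}

The class $\mathcal H$ keeps its formula, its support and its Sobolev exponent on curved domains, and the invariants $p_k$ and $q$ say when it remains valid. Three limitations should be noted. The threshold $a_0$ depends on the parameters and is not explicit; in particular, we do not prove that all ranges up to $\pi$ are allowed on even-dimensional spheres. The cases $p_k(M)=0$ and $q(M)=0$ are decided only for analytic nontrapping manifolds. Finally, the theorems apply to every parameter value with $E\ge0$, but they do not enlarge the set of values for which this inequality is known.

\appendix

\section{Operator Estimates for the Geodesic Kernel}\label{app:est}

In this appendix $M$ is closed, $a\le1$ is small, and constants do not depend on $a$. Put
\[
B=\sqrt{-\Delta},\qquad A=aB,\qquad\Lambda=\jb B,\qquad \|f\|_*=\|\jb A^{-s}f\|.
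\]
Let $K$ be the integral operator with kernel $a^{-d}\check F(\rho/a)$, a positive multiple of $\HH(\rho)$. For an operator $T$, we write $T=O(a^j)$ if $\|T\|\le Ca^j$, and $T=O_s(a^j)$ if $\jb A^sT\jb A^s=O(a^j)$. For a function $w$ on $M\times M$, $w\circ T$ is the operator whose kernel is $w$ times that of $T$.

Let $\Psi^m$ denote the classical pseudodifferential operators of order $m$. The principal symbol $\sigma_Z$ of $Z\in\Psi^0$ is viewed as a function on $SM$. We use the following standard facts \citep{Taylor,Sogge}.
\begin{itemize}
\item[(F.1)] $B\in\Psi^1$. For $Z\in\Psi^0$, the operators $\ii[B,Z]$ and $e^{\ii tB}Ze^{-\ii tB}$ belong to $\Psi^0$, with symbols $X\sigma_Z$ and $\sigma_Z\circ g_t$ (Egorov's theorem).
\item[(F.2)] Every real smooth function on $SM$ is the symbol of a self-adjoint $Z\in\Psi^0$. If such a $Z$ has $\sigma_Z>c$, then $Z\ge c-\mathcal C$ for some compact self-adjoint $\mathcal C$.
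\item[(F.3)] For each $z\in SM$ there are smooth unit vectors $f_n$ (wave packets), tending weakly to $0$, such that $(Zf_n,f_n)\to\sigma_Z(z)$ for all $Z\in\Psi^0$.
\item[(F.4)] (Hadamard's parametrix; \citealp[Theorem 3.1.5]{Sogge}.) There are smooth functions $w_0,w_1,\dots$ near the diagonal, with $w_0(x,y)=\Theta(\exp_x^{-1}y)^{-1/2}$, with the following property. For every $m$, all large $N$ and small $|t|$, the kernel of $\cos(tB)$ is supported in $\{\rho\le|t|\}$ and equals $\sum_{j\le N}w_j\,[\DD^j\cos(t\,\cdot)]^\vee(\rho)$ plus a remainder of $C^m$ norm $O(t^4)$.
\end{itemize}

\begin{lemma}\label{L1}
Each $\DD^jF$ is even and entire, of exponential type at most $1$. On $\R$, it is $O(\jb u^{-2s-j})$, and so are all its derivatives. If $E\ge0$, then there is $c>0$ such that
\begin{equation}\label{lower}
\jb u^{2\alpha}E(u)\ge c\min\{1,\dist(u,\ZZ)^2\},\qquad u\ge0 .
\end{equation}
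\end{lemma}

\begin{proof}
The type of $E$ is read off its power series. Let $\kappa=\beta+\gamma-\alpha-\frac12$, so that $\kappa\ge2\alpha$. As $u\to\infty$ \citep[Section 16.11]{Olver},
\[
\frac{E(u)}{\Gamma(\beta)\Gamma(\gamma)}=\frac{(u/2)^{-2\alpha}(1+o(1))}{\Gamma(\beta-\alpha)\Gamma(\gamma-\alpha)}+\frac{(u/2)^{-\kappa}\big(\cos(u-\frac{\pi\kappa}2)+o(1)\big)}{\Gamma(\frac12)\Gamma(\alpha)} .
\]
Thus $F=O(\jb u^{-2s})$. An integrable function of exponential type equals its convolution with a suitable Schwartz function, so its derivatives inherit its decay. The first two claims follow by induction on $j$.

Let $E\ge0$. Since $E$ solves a third order linear differential equation that is regular on $(0,\infty)$, its zeros are exactly double. This gives \eqref{lower} on bounded intervals. By the expansion above, $\liminf u^{2\alpha}E(u)>0$ unless $\kappa=2\alpha$ and $\Gamma(\beta-\alpha)\Gamma(\gamma-\alpha)=\Gamma(\frac12)\Gamma(\alpha)$. The function $t\mapsto\Gamma(t)\Gamma(\alpha+\frac12-t)$ is strictly log-convex and symmetric on $(0,\alpha+\frac12)$, so this exception forces $\{\beta-\alpha,\gamma-\alpha\}=\{\frac12,\alpha\}$. Then \eqref{bessel} holds, and \eqref{lower} follows because $\sqrt u\,J_{\alpha-1/2}(u/2)$ differs from a sinusoid by a term that tends to zero together with its derivative.
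\end{proof}

\begin{lemma}\label{L2}
Let $Z\in\Psi^0$, and write $\ad Z=[B,Z]$.
\begin{enumerate}
\item[\rm(a)] $\jb A^rZ\jb A^{-r}=Z+O(a)$ for all real $r$. In particular, multiplication by $Z$ on either side preserves $O_s(a^j)$.
\item[\rm(b)] If $G$ and all its derivatives are $O(\jb u^{-2s})$, then for $n\ge1$,
\[
G(A)Z=\sum_{j<n}\frac{a^j}{j!}(\ad^jZ)\,G^{(j)}(A)+O_s(a^n).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Z_{\lambda\mu}$ for the matrix entries of $Z$ in an eigenbasis of $B$, labeled by the eigenvalues. Suppose that $h(u,v)$ and its derivatives of order at most two are $O(\jb{u-v}^p)$. We claim that the matrix $h(a\lambda,a\mu)Z_{\lambda\mu}$ is $O(1)$.

Choose an integer $l$ with $2l\ge p+2$. The matrix equals $\tilde h(\lambda,\mu)Z'_{\lambda\mu}$, where $Z'=(1+\ad^2)^lZ\in\Psi^0$ is bounded and $\tilde h(\lambda,\mu)=h(a\lambda,a\mu)\jb{\lambda-\mu}^{-2l}$. On the square $[i,i+1)\times[j,j+1)$, the $C^2$ norm of $\tilde h$ is $O(\jb{i-j}^{-2})$. By the fundamental theorem of calculus in each variable, $\tilde h$ is there a superposition of products $1_{\lambda\ge x}1_{\mu\ge y}$ with total weight $O(\jb{i-j}^{-2})$. The corresponding block therefore has norm $O(\jb{i-j}^{-2})$, and Schur's test proves the claim.

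For (a), apply the claim to $\ad Z$ and $h=(\jb u^r\jb v^{-r}-1)/(u-v)$. For (b), use Taylor's formula and apply it to $\ad^nZ$ and
\[
h=\jb u^s\jb v^s\int_0^1\frac{(1-t)^{n-1}}{(n-1)!}\,G^{(n)}(v+t(u-v))\dd t .
\]
In both cases the bounds on $h$ follow from $\jb{u+v}\le\sqrt2\jb u\jb v$.
\end{proof}

\begin{lemma}\label{L3}
Let $T=O_s(1)$ have its kernel supported in $\{\rho\le a\}$, and let $w\in C^\infty(M\times M)$ be $O(\rho^j)$. Then $w\circ T=O_s(a^j)$.
\end{lemma}

\begin{proof}
Fix an even integer $m\ge s$. By Leibniz's rule, multiplication by a smooth $\psi$ has norm at most $C\sum_{i\le m}a^i\|\nabla^i\psi\|_\infty$ with respect to $\|\jb A^m\cdot\|$. By interpolation and duality, the same bound holds with respect to $\|\jb A^{\pm s}\cdot\|$. The case $j=0$ follows by expanding $w$ in a rapidly convergent series of products of eigenfunctions.

Let $\psi$ be real and smooth. Choose a Schwartz function $\chi$ such that $\int\chi(t)e^{\ii tr}\dd t=r$ for $|r|\le\|\nabla\psi\|_\infty$. The support condition gives
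\[
(\psi(x)-\psi(y))\circ T=a\int\chi(t)\,e^{\ii t\psi/a}\,T\,e^{-\ii t\psi/a}\dd t=O_s(a),
\]
because the multipliers $e^{\pm\ii t\psi/a}$ have norm $O(\jb t^m)$. Now let $(\psi_i)$ be a smooth embedding of $M$ in a Euclidean space. By Taylor's formula and a partition of unity, $w$ is a finite sum of products of one smooth function and $j$ differences $\psi_i(x)-\psi_i(y)$. The result follows by iteration.
\end{proof}

From now on, $\RR\in\Psi^0$ is a fixed self-adjoint operator with symbol $\Ric$.

\begin{lemma}\label{L4}
One has $K=F(A)+O_s(a^2)$. Moreover, there is $Z\in\Psi^0$ such that, for each fixed $\delta>0$ and $\Pi=1_{(\delta,\infty)}(A)$,
\begin{equation}\label{expansion}
K\Pi=\Big[F(A)+\frac{a^2}{12}\RR F''(A)+a^2Z\,(\DD F)(A)\Big]\Pi+O_s(a^3).
\end{equation}
\end{lemma}

\begin{proof}
Let $K_j$ have kernel $a^{-d}(\DD^jF)^\vee(\rho/a)$, so that $K_0=K$. Fix an integer $m\ge2s+4$. A kernel of $C^m$ norm $O(a^4)$ is then $O_s(a^4)$, and we write $\equiv$ for equality up to such a kernel. By Lemma~\ref{L1} and the Paley--Wiener theorem, $\DD^iF(u)=\int_{-1}^1\phi_i(t)\cos(tu)\dd t$ with $\phi_i$ bounded. By (F.4), the kernel of $(\DD^iF)(A)$ is supported in $\{\rho\le a\}$, and for large $N$,
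\[
(\DD^iF)(A)\equiv\sum_{j\le N}a^{2j}w_j\circ K_{i+j}.
\]
The function $(\DD^lF)^\vee(|\cdot|)$ is of class $C^l$ in $\R^d$ and is supported in the unit ball. Hence $a^{2l}K_l\equiv0$ for $l>N$, once $N\ge m+d+4$. Define $v_i$ near the diagonal by the formal identity $\sum v_it^i=(\sum w_jt^j)^{-1}$, and extend it smoothly to $M\times M$. Then
\[
K\equiv\sum_{i\le N}a^{2i}v_i\circ(\DD^iF)(A).
\]
Write the Ricci tensor as a finite sum $\sum c_l\,(\mathrm d\psi_l)^2$, with real smooth functions $c_l$ and $\psi_l$. Then
\[
v_0=\Theta^{1/2}=1-\tfrac1{12}\sum c_l(x)(\psi_l(x)-\psi_l(y))^2+O(\rho^3),
\]
and Lemma~\ref{L3} yields both $K=F(A)+O_s(a^2)$ and
\begin{equation}\label{double}
K=F(A)-\tfrac1{12}\sum c_l\,[[F(A),\psi_l],\psi_l]+a^2v_1(x,x)\,(\DD F)(A)+O_s(a^3).
\end{equation}
For $\psi=\psi_l$, put $Y=[B,\psi]$ and $Y'=[B,Y]$. Lemma~\ref{L2} gives
\[
[F(A),\psi]=aYF'(A)+\tfrac{a^2}2Y'F''(A)+O_s(a^3).
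\]
Commuting once more, and using $F'(A)=-2aB\,(\DD F)(A)$, we obtain
\[
[[F(A),\psi],\psi]=a^2\big(Y^2+\tfrac12[Y',\psi]\big)F''(A)-2a^2[Y,\psi]B\,(\DD F)(A)+O_s(a^3).
\]
Here $[Y,\psi]$ and $[Y',\psi]$ lie in $\Psi^{-1}$, so $[Y,\psi]B\in\Psi^0$ contributes to $Z$. The symbol of $Y^2$ is $-(X\psi)^2$, so the coefficient of $F''(A)$ in \eqref{double} is $\frac{a^2}{12}(\RR+Q)$ with $Q\in\Psi^{-1}$. Finally, $QF''(A)\Pi=a\,(QB)\,A^{-1}F''(A)\Pi=O_s(a)$, which proves \eqref{expansion}.
\end{proof}

\begin{lemma}\label{L5}
For each integer $m\ge0$, $K$ is bounded on $H^m(M)$, uniformly in $a$. For smooth $f$,
\[
\big|(Kf,f)-a^{2k}(P_kf,f)\big|\le Ca^{2k+2}\|\Lambda^{k+1}f\|^2 .
\]
In particular, $P_k$ is symmetric.
\end{lemma}

\begin{proof}
View $f$ as a function on $SM$. In polar coordinates,
\[
Kf(x)=\int_0^1\check F(r)r^{d-1}\int_{S_xM}\Theta(arz)f(g_{ar}z)\dd z\dd r .
\]
Lifting to $SM$, composing with the flow for bounded times, multiplying by $\Theta$ and integrating over the fibers are all uniformly bounded on $H^m$. This proves the first claim. Next,
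\begin{equation}\label{If}
(Kf,f)=\int_0^1\check F(r)r^{d-1}I_f(ar)\dd r,\qquad I_f(t)=\int_{SM}\Theta(tz)f(g_tz)\overline{f(z)}\dd z .
\end{equation}
The field $X$ is skew-symmetric and commutes with the flow. After integration by parts, each term of $I_f^{(2k+2)}$ has at most $k+1$ derivatives on either copy of $f$. Thus $|I_f^{(2k+2)}|\le C\|\Lambda^{k+1}f\|^2$ for small $t$.

Replacing $I_f$ by its Taylor polynomial of degree $2k+1$ amounts to replacing $\Theta(v)f(\exp_xv)$ by its Taylor polynomial $p_x$ of that degree. Since $F(|\xi|)=|\xi|^{2k}+O(|\xi|^{2k+2})$, we have
\[
\int\check F(|v|)\,p_x(av)\dd v=a^{2k}(-\Delta_v)^kp_x(0)=a^{2k}P_kf(x).
\]
This proves the estimate. Letting $a\to0$ shows that $(P_kf,f)$ is real for all complex $f$.
\end{proof}

\begin{lemma}\label{L6}
Let $\mathcal V\in\Psi^0$ be self-adjoint with symbol $V$. Suppose that
\begin{equation}\label{line}
\int_\R\big(\eta'^2+V(g_tz)\eta^2\big)\dd t\ge q_0\int_\R\eta^2\dd t
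\end{equation}
for all $z\in SM$ and all real $\eta\in C_c^\infty(\R)$. For each $q_1<q_0$ there is a compact self-adjoint $\mathcal C$ such that
\[
(B-\lambda)^2+\mathcal V\ge q_1-\mathcal C\qquad\text{for all }\lambda\in\R .
\]
\end{lemma}

\begin{proof}
Take $q_1<q_2<q_0$. Let $y(z,t)$ solve $y''=(V(g_tz)-q_2)y$, with $y(z,0)=0$ and $y'(z,0)=1$. It has no zero $t_1>0$, since its restriction to $[0,t_1]$ would violate \eqref{line}. Hence $r(z,t)=(y'/y)(g_{-t}z,t)$ is smooth on $SM\times(0,\infty)$, and
\[
(X+\partial_t)r=V-q_2-r^2 .
\]
Moreover, $r\ge-\|V-q_2\|_\infty^{1/2}$, because a solution of this Riccati equation that falls below this value blows up in finite time. Put $b=-T^{-1}\int_1^{1+T}r(\cdot,t)\dd t$. By the Cauchy--Schwarz inequality,
\[
Xb=q_2-V+\frac1T\int_1^{1+T}r^2\dd t+\frac{r(\cdot,1+T)-r(\cdot,1)}T\ge q_2-V+b^2-\frac CT .
\]
So $Xb-b^2+V>q_1$ for large $T$. Let $\mathcal B\in\Psi^0$ be self-adjoint with symbol $b$. Expanding $(B-\lambda+\ii\mathcal B)(B-\lambda-\ii\mathcal B)\ge0$ gives
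\[
(B-\lambda)^2+\mathcal V\ge\ii[B,\mathcal B]-\mathcal B^2+\mathcal V .
\]
The right side does not depend on $\lambda$ and has symbol $Xb-b^2+V$. Now apply (F.2).
\end{proof}

\section{Proofs}\label{app:proofs}

\noindent\textbf{Proof of Theorem~\ref{T1}(i) and Theorem~\ref{T2}.}
We use (C.2) and (C.3) only for some relatively compact open neighborhood $\Omega$ of $\Sigma$. The proof of part (iii) below shows that they hold for such an $\Omega$ in that case too. By Section~\ref{sec:red}, we may take the ambient manifold to be closed.

Choose real smooth functions $\zeta_1,\zeta_2$ with $\zeta_1^2+\zeta_2^2=1$, $\supp\zeta_1\subset\Omega$ and $\zeta_2=0$ near $\Sigma$. Choose a real smooth $\omega$ that equals $1$ on $\supp\zeta_2$ and vanishes on an open set $U\supset\Sigma$. Then $\{\omega=0\}$ is a compact subset of $\Omega$. We shall prove that, for small $a$,
\begin{equation}\label{main}
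c\,(W_a(A)f,f)\le(Kf,f)\le C\,(W_a(A)f,f),\qquad f\in C_c^\infty(U).
\end{equation}
Fix an integer $m\ge\max\{s,4k,2\}$. Let $\Pi=1_{(\delta,\infty)}(A)$, with $\delta$ chosen in Step 1. For $f\in C_c^\infty(U)$, put
\[
f_0=(1-\Pi)f,\qquad f_1=\Pi f,\qquad n_0=\|(a\Lambda)^kf_0\|,\qquad n_1=a\|f_1\|_* .
\]
Since $\omega f=0$ and $m\ge s$,
\begin{equation}\label{basic}
\omega f_0=-\omega f_1,\qquad\|\Lambda^{-m}f_1\|\le Ca^m\|f_1\|_* .
\end{equation}

\emph{Step 1: low frequencies.} There are $c,C>0$ such that
\begin{equation}\label{garding}
(P_kh,h)+C\|\Lambda^{-m}(\omega h)\|^2\ge c\|\Lambda^kh\|^2,\qquad h\in H^k(M).
\end{equation}
This is trivial for $k=0$. For $k\ge1$, G{\aa}rding's inequality reduces it to the same bound with $c\|h\|^2$ on the right. If that bound failed, there would be unit vectors $h_n$ with $(P_kh_n,h_n)+n\|\Lambda^{-m}(\omega h_n)\|^2\le1/n$. A subsequence would converge, weakly in $H^k$ and strongly in $L_2$, to a unit vector $h$ with $\omega h=0$ and $(P_kh,h)\le0$. As $h$ has compact support in $\Omega$, this contradicts $p_k(\Omega)>0$.

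We have $a^2\|\Lambda^{k+1}f_0\|^2\le(a^2+\delta^2)\|\Lambda^kf_0\|^2$. Fix $\delta$ so small that $E>0$ on $[0,\delta]$ and that, for small $a$, the error in Lemma~\ref{L5} is absorbed by the right side of \eqref{garding}. Using \eqref{basic}, we get
\begin{equation}\label{low}
c\,n_0^2-Ca^2n_1^2\le(Kf_0,f_0)\le Cn_0^2 .
\end{equation}

\emph{Step 2: high frequencies.} We claim that there are $\tau\ge0$ and $c>0$ such that, for small $a$,
\begin{equation}\label{high}
(Kf_1,f_1)+\tau a^2\|\omega f_1\|_*^2\ge c\,n_1^2 .
\end{equation}
The functions $F_0=\jb u^{2s}F$, $F_1=\jb u^{2s}\DD F$ and $F_2=\jb u^{2s}F''$ are bounded, and so are all their derivatives. Let $h=\jb A^{-s}f_1$, so that $n_1=a\|h\|$. By \eqref{expansion} and Lemma~\ref{L2}(a), the left side of \eqref{high} equals $a^2\big(\mathcal Q(h)+O(a)\|h\|^2\big)$, where
\[
\mathcal Q(h)=a^{-2}(F_0(A)h,h)+\operatorname{Re}(Th,h),\qquad T=\tfrac1{12}\RR F_2(A)+ZF_1(A)+\tau\omega^2 .
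\]
Both $T$ and $[B,T]$ are $O(1)$. By \eqref{lower},
\begin{equation}\label{F0}
F_0(u)\ge c_0\min\{1,\dist(u,\ZZ)^2\},\qquad u\ge\delta .
\end{equation}
If $\ZZ=\emptyset$, this proves \eqref{high} with $\tau=0$.

Now let $\ZZ\ne\emptyset$ and $q_0=q(\Omega)>0$. At every $u_*\in\ZZ$ we have $F_0=F_0'=F_1=0$ and $F_0''=F_2\in[c_1,c_2]$, where $c_1,c_2>0$ do not depend on $u_*$. Along any geodesic,
\[
\eta'^2=(\zeta_1\eta)'^2+(\zeta_2\eta)'^2-(\zeta_1'^2+\zeta_2'^2)\eta^2,
\]
and $\zeta_1\eta$ is supported in finitely many disjoint segments lying in $\Omega$. For $V=\frac16\Ric+\tau_0\omega^2$, the left side of \eqref{line} is therefore at least
\[
\int\Big(q_0\zeta_1^2+\tfrac16\Ric\,\zeta_2^2-|\nabla\zeta_1|^2-|\nabla\zeta_2|^2+\tau_0\omega^2\Big)\eta^2\dd t .
\]
The bracket equals at least $q_0$ off $\supp\zeta_2$, and also on $\supp\zeta_2$ if $\tau_0$ is large. Fix such a $\tau_0$ and put $\tau=c_2\tau_0/2$. Lemma~\ref{L6} provides a compact $\mathcal C$ with
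\begin{equation}\label{model}
(B-\lambda)^2+\tfrac16\RR+\tau_0\omega^2\ge\tfrac12q_0-\mathcal C,\qquad\lambda\in\R .
\end{equation}

We next localize in frequency. Let $\chi\in C_c^\infty(-1,1)$ be real with $\int\chi^2=1$, let $\hat\chi$ be its unitary Fourier transform, and put $\chi_\nu=\ell^{-1/2}\chi((B-\nu)/\ell)$. Then $\int\chi_\nu^2\dd\nu=1$, and a comparison of matrix entries gives
\[
\int\chi_\nu T\chi_\nu\dd\nu=\int e^{\ii tB/\ell}\,T\,e^{-\ii tB/\ell}\,|\hat\chi(t)|^2\dd t .
\]
This differs from $T$ by at most $C\|[B,T]\|/\ell$ in norm. Since $\chi_\nu$ commutes with $F_0(A)$, we can fix $\ell$, independently of $a$, so that
\[
\mathcal Q(h)\ge\int\mathcal Q(\chi_\nu h)\dd\nu-\tfrac1{16}c_1q_0\|h\|^2 .
\]
It thus suffices to show that $\mathcal Q(e)\ge\frac18c_1q_0$ for small $a$, whenever $e$ is a unit vector whose $B$-spectrum lies in an interval $J\subset(\delta/a,\infty)$ of length at most $2\ell$.

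Fix $\ell'$ with $c_0\ell'^2\ge\sup_a\|T\|+c_1q_0$. If $\dist(aJ,\ZZ)\ge a\ell'$, the bound follows from \eqref{F0}. Otherwise $aJ$ lies within $a(\ell'+2\ell)$ of some $u_*\in\ZZ$. Taylor's formula at $u_*$ then gives, uniformly in $u_*$,
\[
\mathcal Q(e)=\tfrac12F_2(u_*)\Big(\|(B-u_*/a)e\|^2+\tfrac16(\RR e,e)\Big)+\tau\|\omega e\|^2+O(a).
\]
By \eqref{model}, this is at least $\frac12F_2(u_*)\big(\frac12q_0-\|\mathcal C\Pi\|\big)-Ca$. Since $\mathcal C$ is compact and the projections $\Pi$ tend strongly to $0$ as $a\to0$, we have $\|\mathcal C\Pi\|\to0$. This proves \eqref{high}.

\emph{Step 3: cross terms.} Let $S$ be either $K-F(A)$ or $a^2\omega\jb A^{-2s}\omega$. By Lemmas~\ref{L2}, \ref{L4} and \ref{L5}, $S$ is $O_s(a^2)$ and is uniformly bounded on $H^m$. We claim that
\begin{equation}\label{cross}
|(Sf_0,f_1)|\le Ca^{1/2}n_0n_1 .
\end{equation}
For $k=0$ this follows from $S=O_s(a^2)$. For $k\ge1$, split $f_0=f^\flat+f^\sharp$ spectrally, with $a\Lambda\le a^{1/(2k)}$ on $f^\flat$ and $a\Lambda>a^{1/(2k)}$ on $f^\sharp$. Then $\|f^\sharp\|\le a^{-1/2}n_0$, so
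\[
|(Sf^\sharp,f_1)|\le Ca^2\|f^\sharp\|\,\|f_1\|_*\le Ca^{1/2}n_0n_1 .
\]
Since $m\ge4k$, we also have $\|(a\Lambda)^mf^\flat\|\le a^{3/2}n_0$. By \eqref{basic},
\[
|(Sf^\flat,f_1)|\le C\|\Lambda^mf^\flat\|\,\|\Lambda^{-m}f_1\|\le Ca^{1/2}n_0n_1 .
\]
This proves \eqref{cross}. As $(F(A)f_0,f_1)=0$ and $\omega f_1=-\omega f_0$, we conclude that
\begin{equation}\label{cross2}
|(Kf_0,f_1)|+a^2\|\omega f_1\|_*^2\le Ca^{1/2}n_0n_1 .
\end{equation}

\emph{Step 4: conclusion.} For small $a$, the estimates \eqref{low}, \eqref{high} and \eqref{cross2}, together with $K=F(A)+O_s(a^2)$, give
\[
(Kf,f)\ge c(n_0^2+n_1^2),\qquad\big|(Kf,f)-(F(A)f_1,f_1)\big|\le C(n_0^2+n_1^2).
\]
Hence $(Kf,f)$ is comparable to $n_0^2+n_1^2+(F(A)f_1,f_1)$. This is \eqref{main}, because $W_a$ is comparable to $(a^2+u^2)^k$ on $[0,\delta]$ and to $F+a^2\jb u^{-2s}$ on $(\delta,\infty)$.

For fixed $a$, $W_a(A)$ is comparable to $\Lambda^{-2s}$. Its kernel is therefore the reproducing kernel of $H^s(M)$ with the equivalent norm $\|W_a(A)^{-1/2}\cdot\|$, and it is strictly positive definite. Since $s>d/2$, a finite combination of Dirac masses on $\Sigma$ is a limit in $H^{-s}$ of functions in $C_c^\infty(U)$. Both forms in \eqref{main} are continuous on $H^{-s}$, so \eqref{main} holds for the Gram matrices of the two kernels on $\Sigma$. Strict positive definiteness follows. The inclusion and restriction theorems of \citet{Aronszajn} then identify the native space and give the stated norm equivalences. \qed

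\medskip\noindent\textbf{Proof of Theorem~\ref{T1}(ii).}
For $v,v'\in T_xM$, we have $\rho(\exp_xav,\exp_xav')/a\to|v-v'|$ as $a\to0$. Hence $\check F\in\Phi_d$, which is (C.1). For the other two conditions, only one compact set is involved at a time, so we may again work in a closed manifold. If $f\in C_c^\infty(M)$, then $(Kf,f)\ge0$ for small $a$, and Lemma~\ref{L5} gives $(P_kf,f)\ge0$. This is (C.2$'$).

Let $u_*\in\ZZ$. Take a segment $(g_tz)_{0\le t\le L}$ and a function $\eta$ as in the definition of $q(M)$. Let $\zeta\in C_c^\infty(M)$ be real and equal to $1$ near the segment. Put $a=u_*/\lambda$ and $\delta=u_*/2$, so that
\[
A-u_*=a(B-\lambda),\qquad\|(1-\Pi)f\|\le Ca\|(B-\lambda)f\| .
\]
Apply \eqref{expansion} to $\Pi f$, use $K-F(A)=O(a^2)$ on $(1-\Pi)f$, and expand $F$, $F''$ and $\DD F$ at $u_*$. This gives
\[
(Kf,f)=\tfrac12a^2F''(u_*)\,Q_\lambda(f)+O(a^3)\|\jb{B-\lambda}^2f\|^2,\qquad Q_\lambda(f)=\|(B-\lambda)f\|^2+\tfrac16(\RR f,f).
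\]
By Lemma~\ref{L1}, $F''(u_*)>0$. For all large $\lambda$ and all smooth $f$ supported in $\supp\zeta$, permissibility therefore implies
\begin{equation}\label{nec}
Q_\lambda(f)\ge-C\lambda^{-1}\|\jb{B-\lambda}^2f\|^2 .
\end{equation}
Let $f_n$ be wave packets at $z$, as in (F.3), and put
\[
f_{n,\lambda}=\zeta\,\hat\eta(B-\lambda)f_n=(2\pi)^{-1/2}\int e^{\ii t\lambda}\eta(t)\,\zeta e^{-\ii tB}f_n\dd t .
\]
By Plancherel's theorem,
\[
\int_\R Q_\lambda(f_{n,\lambda})\dd\lambda=\int\Big(\big\|(\eta[B,\zeta]-\ii\eta'\zeta)e^{-\ii tB}f_n\big\|^2+\tfrac16\eta^2\big(\zeta\RR\zeta e^{-\ii tB}f_n,e^{-\ii tB}f_n\big)\Big)\dd t .
\]
By (F.1), (F.3) and dominated convergence, this tends to
\[
\mathcal E:=\int\big(\eta'^2+\tfrac16\Ric(g_tz)\eta^2\big)\dd t .
\]
Since $[B,\zeta]$ and $[B,[B,\zeta]]$ are bounded,
\[
\|\jb{B-\lambda}^2f_{n,\lambda}\|^2\le C\|\jb{B-\lambda}^2\hat\eta(B-\lambda)f_n\|^2 .
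\]
The integral of the right side over $\lambda\in\R$ is finite and independent of $n$. Its integral over $\lambda\le\lambda_0$ equals $C(\phi(B)f_n,f_n)$, where $\phi(\mu)=\int_{\mu-\lambda_0}^\infty\jb t^4|\hat\eta(t)|^2\dd t$. This tends to $0$ as $n\to\infty$, because $\phi(B)$ is compact. So the values $\lambda\le\lambda_0$ do not contribute to the limit $\mathcal E$. Integrating \eqref{nec} over $\lambda>\lambda_0$ gives $\mathcal E\ge-C/\lambda_0$ for every large $\lambda_0$. Hence $\mathcal E\ge0$, which is (C.3$'$). \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{T1}(iii).}
Let $\Omega\subset M$ be open, nonempty and relatively compact. It suffices to show that $p_k(M)\ge0$ implies $p_k(\Omega)>0$, and that $q(M)\ge0$ implies $q(\Omega)>0$.

Suppose that $p_k(M)\ge0$ and $p_k(\Omega)=0$. Then $k\ge1$. As in Step 1, a minimizing sequence yields a unit vector $f\in H^k$, supported in $\overline\Omega$, with $(P_kf,f)=0$. The form is nonnegative on compactly supported $H^k$ functions, so $P_kf=0$ on $M$ by the Cauchy--Schwarz inequality. Since $P_k$ is elliptic with analytic coefficients, $f$ is analytic. It has compact support, and a nontrapping manifold has no compact component. Hence $f=0$, a contradiction.

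Suppose that $q(M)\ge0$ and $q(\Omega)=0$. Take segments in $\Omega$ on which the lowest Dirichlet eigenvalue of $-\partial_t^2+\frac16\Ric$ tends to $0$. Their lengths $L_n$ are bounded above because $M$ is nontrapping. They are bounded away from $0$ because the eigenvalue is at least $\pi^2L_n^{-2}-C$. A subsequence converges to a segment in $\overline\Omega$ with eigenvalue $0$. Prolonging this segment slightly in $M$ makes the eigenvalue negative, a contradiction. \qed

\medskip\noindent\textbf{Proof of Proposition~\ref{P1}.}
The space $\R^d$ is analytic and nontrapping, with $P_k=(-\Delta)^k\ge0$ and $q=0$. So Theorem~\ref{T2} applies to the closed unit ball for $a<a_0$. A dilation reduces any compact set and any range to this case. On the whole space, the squared native norm is proportional to $\int|\hat f(\xi)|^2F(a|\xi|)^{-1}\dd\xi$. The native space is $H^s(\R^d)$ exactly when $F$ is comparable to $\jb u^{-2s}$. By Lemma~\ref{L1}, this means $k=0$ and $\ZZ=\emptyset$. \qed

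\medskip\noindent\textbf{Proof of Proposition~\ref{P2}.}
Clearly $q(M)\ge\frac16\min\Ric>0$. Let $\kappa_1^2,\dots,\kappa_{d-1}^2$ be the eigenvalues of the Jacobi operator on $z^\perp$. They are constant along the flow and are not all zero, and
\[
\Theta(tz)=\prod_{i=1}^{d-1}\frac{\sin\kappa_it}{\kappa_it}=\sum_{j\ge0}(-1)^j\vartheta_j(z)\frac{t^{2j}}{(2j)!} .
\]
Replacing $t$ by $\ii t$ shows that every $\vartheta_j$ is strictly positive. Also $X\vartheta_j=0$. By Pizzetti's formula for spherical means, $(P_kf,f)$ is a fixed positive multiple of $(-1)^kI_f^{(2k)}(0)$, with $I_f$ as in \eqref{If}. Integration by parts gives
\[
(-1)^kI_f^{(2k)}(0)=\sum_{j=0}^k\binom{2k}{2j}\int_{SM}\vartheta_{k-j}|X^jf|^2\dd z\ge\min\vartheta_k\int_{SM}|f|^2\dd z .
\]
Thus $p_k(M)>0$, and Theorems~\ref{T1} and \ref{T2} apply. \qed

\medskip\noindent\textbf{Proof of Proposition~\ref{P3}.}
The lower bounds are immediate, and a constant test function gives the upper bound on $p_1$. Averaging the integral that defines $q$ over $z\in SM$ gives $q(M)\le\int\eta'^2+\overline{\Scal}/(6d)$, because the flow preserves the Liouville measure. Finally, $\int\eta'^2$ can be made arbitrarily small by taking $L$ large. \qed

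\medskip\noindent\textbf{Proof of Proposition~\ref{P4}.}
The manifold $M$ is analytic and nontrapping, with $\Ric=-(d-1)$ and $\Scal=-d(d-1)$. The lengths of its geodesic segments have supremum $L$. Hence
\[
q(M)=\frac{\pi^2}{L^2}-\frac{d-1}6,\qquad p_1(M)=\lambda_1-\frac{d(d-1)}3,
\]
and Theorem~\ref{T1}(iii) applies. For a ball of radius $R$ in $\mathbb H^3$, the first Dirichlet eigenfunction is $\sin(\pi r/R)/\sinh r$, so $\lambda_1=1+\pi^2/R^2$. \qed

\end{document}
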